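# A Short Convergence Proof for the Split Common Fixed Point Problem for Asymptotically Quasi-Nonexpansive Mappings in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Ma and Zhao. The theorem concerns a solvable split common fixed point problem in Hilbert spaces for two uniformly Lipschitzian mappings that are demi-closed at the origin and asymptotically quasi-nonexpansive in the intermediate sense, with summable errors. Under their step size conditions, the iteration converges weakly to a solution, and strongly if the first mapping is semi-compact. Our proof treats both halves of the iteration by one inequality whose right-hand side is a perfect square. It also avoids an incorrect auxiliary estimate in the original argument.

**Mathematics Subject Classifications:** 47H09, 47J25

**Keywords:** Split common fixed point problem; asymptotically quasi-nonexpansive mapping in the intermediate sense; quasi-Fejér sequence; Hilbert space

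## 1 Introduction and Preliminaries

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $A^*$ is its adjoint, and $F(R)$ is the fixed point set of a mapping $R$. Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem asks for an element of
$$\Gamma=\{q\in F(S): Aq\in F(T)\}. \tag{1.1}$$

Censor and Segal [1] posed this problem as an extension of the split feasibility problem of Censor and Elfving [2]. For quasi-nonexpansive mappings, Moudafi [3] approached it by alternating a Landweber step $x\mapsto x+\gamma A^*(T-I)Ax$ with a relaxation of $S$. Wang and Xu [4] and Cegielski [5] organized the analysis of such methods around the properties of the Landweber step.

For asymptotic classes of mappings, the $n$th step uses $S^n$ and $T^n$ instead. Such classes were studied by Chang, Wang, Tang and Yang [6], by Na, Wang and Ma [7], and by Kılıçman and Mohammed [8]. Ma and Zhao [9] considered the following one.

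A self-mapping $R$ of a Hilbert space $H$ is *asymptotically quasi-nonexpansive in the intermediate sense with sequence* $\{\xi_n\}$ if $F(R)\ne\emptyset$, $0\le\xi_n\to0$, and
$$\|R^ny-p\|\le\|y-p\|+\xi_n\qquad(y\in H,\ p\in F(R),\ n\ge1). \tag{1.2}$$

In the terminology of [9], $R$ is

- *uniformly $L$-Lipschitzian* if $\|R^nx-R^ny\|\le L\|x-y\|$ for all $x,y\in H$ and $n\ge1$;
- *demi-closed at the origin* if $y_n\rightharpoonup y$ and $y_n-Ry_n\to0$ imply $Ry=y$;
- *semi-compact* if every bounded sequence with $y_n-Ry_n\to0$ has a strongly convergent subsequence.

Our purpose is to prove the main theorem of [9], under its original hypotheses, by a simpler argument. Squaring (1.2) produces a cross term $2\xi_n\|y-p\|$, which is not known to be summable along the iteration until the iterates are known to be bounded. We keep this term and use it to complete a square. The error then remains an additive error in the distance, for both halves of the iteration.

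The following lemma is the only one we need. Its case $\xi=0$ is the familiar estimate for a Landweber step; compare [3–5].

**Lemma 1.1.** *Let $B:H\to K$ be a bounded linear operator between real Hilbert spaces, and let $t,\xi\ge0$ with $t\|B\|^2\le1$. If $e\in H$ and $r\in K$ satisfy $\|Be+r\|\le\|Be\|+\xi$, then*
$$\|e+tB^*r\|^2+t(1-t\|B\|^2)\|r\|^2\le\big(\|e\|+\sqrt t\,\xi\big)^2. \tag{1.3}$$

**Proof.** Expand the first square and use $\|B^*r\|\le\|B\|\|r\|$. The left-hand side is at most
$$
\begin{aligned}
\|e\|^2+2t\langle Be,r\rangle+t\|r\|^2
&=\|e\|^2+t\big(\|Be+r\|^2-\|Be\|^2\big)\\
&\le\|e\|^2+2t\xi\|Be\|+t\xi^2 .
\end{aligned}
$$
Since $\sqrt t\,\|Be\|\le\|e\|$, this gives (1.3). ∎

## 2 Main Results

The following is Theorem 2.1 of [9]. The term printed there as $S^ny_n$ is a misprint for $S^nu_n$, as the proof in [9] shows.

**Theorem 2.1.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $S:H_1\to H_1$ and $T:H_2\to H_2$ be uniformly Lipschitzian, demi-closed at the origin, and asymptotically quasi-nonexpansive in the intermediate sense with sequences $\{\xi_n^{(1)}\}$ and $\{\xi_n^{(2)}\}$. Assume that*

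1. *$\Gamma\ne\emptyset$;*
2. *$\sum_n\xi_n<\infty$, where $\xi_n=\max\{\xi_n^{(1)},\xi_n^{(2)}\}$;*
3. *$\gamma>0$, $\gamma\|A\|^2<1$, and $\alpha_n\in(\alpha,1-\alpha)$ for some $\alpha>0$ and all $n$.*

*Starting from any $x_1\in H_1$, put*
$$
\begin{cases}
u_n=x_n+\gamma A^*(T^n-I)Ax_n,\\
x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n,
\end{cases}\qquad n\ge1. \tag{2.1}
$$
*Then:*

(I) *$\{x_n\}$ converges weakly to a point $q\in\Gamma$.*

(II) *If $S$ is also semi-compact, then $\{x_n\}$ and $\{u_n\}$ converge strongly to $q$.*

**Proof of (I).** Set $r_n=T^nAx_n-Ax_n$ and $s_n=S^nu_n-u_n$, so that
$$u_n=x_n+\gamma A^*r_n,\qquad x_{n+1}=u_n+\alpha_ns_n.$$

**Step 1.** *For each $q\in\Gamma$, the sequences $\|x_n-q\|$ and $\|u_n-q\|$ have a common finite limit $d(q)$. Moreover, $r_n\to0$ and $s_n\to0$.*

Apply Lemma 1.1 with $\xi=\xi_n$, taking $(B,t,e,r)$ to be $(A,\gamma,x_n-q,r_n)$ and then $(I,\alpha_n,u_n-q,s_n)$. The vector $Be+r$ is $T^nAx_n-Aq$ in the first case and $S^nu_n-q$ in the second, so (1.2) supplies the hypothesis. Since $\alpha_n(1-\alpha_n)\ge\alpha^2$ and $\alpha_n\le1$, we get
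$$
\begin{aligned}
\|u_n-q\|^2+\gamma(1-\gamma\|A\|^2)\|r_n\|^2&\le\big(\|x_n-q\|+\sqrt\gamma\,\xi_n\big)^2,\\
\|x_{n+1}-q\|^2+\alpha^2\|s_n\|^2&\le\big(\|u_n-q\|+\xi_n\big)^2 .
\end{aligned}\tag{2.2}
$$
Hence the successive increments of the nonnegative sequence
$$\|x_1-q\|,\ \|u_1-q\|,\ \|x_2-q\|,\ \|u_2-q\|,\ \dots$$
are bounded above by the summable sequence $\sqrt\gamma\,\xi_1,\ \xi_1,\ \sqrt\gamma\,\xi_2,\ \xi_2,\dots$. Adding to each term the sum of the remaining bounds gives a nonincreasing sequence, so the distances converge. Letting $n\to\infty$ in (2.2) now yields $r_n\to0$ and $s_n\to0$.

**Step 2.** *$Sx_n-x_n\to0$ and $TAx_n-Ax_n\to0$.*

Write $a_n\sim b_n$ when $\|a_n-b_n\|\to0$. This equivalence relation is preserved by applying the same power of a uniformly Lipschitzian mapping to both sides, even if the exponent depends on $n$.

Step 1 gives $x_n\sim u_n\sim x_{n+1}$ and $T^nAx_n\sim Ax_n$, as well as $S^nx_n\sim S^nu_n\sim u_n$. Thus both pairs $(R,y_n)=(S,x_n)$ and $(R,y_n)=(T,Ax_n)$ satisfy $R^ny_n\sim y_n\sim y_{n+1}$. Therefore
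$$Ry_n\sim R^{n+1}y_n\sim R^{n+1}y_{n+1}\sim y_{n+1}\sim y_n. \tag{2.3}$$

**Step 3.** *$\{x_n\}$ converges weakly to a point of $\Gamma$.*

The sequence is bounded by Step 1. Each of its weak subsequential limits lies in $\Gamma$, by Step 2, demi-closedness and the weak continuity of $A$. If $p$ and $q$ are two such limits, then
$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$
converges by Step 1. Passing to the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. A bounded sequence in a Hilbert space with only one weak subsequential limit converges weakly to it. This proves (I).

**Proof of (II).** By boundedness, Step 2 and semi-compactness, a subsequence of $\{x_n\}$ converges strongly, necessarily to the weak limit $q$. Hence $d(q)=0$, which means that $x_n\to q$ and $u_n\to q$. ∎

**Remark 2.2 (Comparison with earlier proofs).** The proof in [9] and the proof of [8, Theorem 2.51], which treats the same iteration for a related class, follow a common plan. They first convert the hypothesis into auxiliary inner product inequalities. They then estimate the two halves of (2.1) by different computations, substitute one estimate into the other, and apply a recursion lemma to the squared distances. In [8], where the errors depend on the distance, this takes a recursion of the form $a_{n+1}\le(1+\beta_n)a_n+\eta_n$. Further arguments handle $\|u_n-q\|$, $x_{n+1}-x_n$ and $u_{n+1}-u_n$.

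Here one expansion, Lemma 1.1, serves both halves. The two estimates are never substituted into each other, and no multiplicative recursion arises. The convergence of one real sequence gives both distance limits and both residual limits. The composition and convergence theorems on which the operator approach of [5] relies are not needed either.

The remaining ideas are classical and have been proved above where they are used. The summable increment argument appears in Tan and Xu [10] and underlies the theory of quasi-Fejér sequences [11]. The chain (2.3) is a condensed form of Schu's passage from $R^n$ to $R$ [12]. Step 3 is the usual Hilbert space form of Opial's argument [13].

**Remark 2.3 (The squared condition).** Each inequality in [9, Proposition 1.1] is equivalent to
$$\|R^ny-p\|^2\le\|y-p\|^2+\xi_n, \tag{2.4}$$
which does not follow from (1.2). For example, on $\mathbb R$ let $Ry=0$ for $y\le0$ and $Ry=-\min\{2y,y+1\}$ for $y>0$. Then $R^2=0$, $F(R)=\{0\}$, and $R$ is uniformly $2$-Lipschitzian. Condition (1.2) holds with $\xi_1=1$ and $\xi_n=0$ for $n\ge2$. However, $|Ry|^2-y^2=2y+1$ for $y\ge1$, so (2.4) fails at $n=1$ for every finite $\xi_1$. Our proof uses only (1.2).

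Theorem 2.1 also holds if (2.4) is assumed in place of (1.2). In that case the identity in the proof of Lemma 1.1 gives (1.3) with right-hand side $\|e\|^2+t\xi$. The argument of Step 1 then applies to the squared distances, and the rest of the proof is unchanged.
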